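# Sharp Discretization Rates for the Strict Solution of the Isotone Optimization Problem on a Cube

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X=[0,1]^d$ carry the coordinatewise order. Write $|x|=\max_i|x_i|$, and let $e$ denote a vector all of whose entries are 1. Let $\mathscr C$ be the space of continuous real functions on $X$, with uniform norm $\|\cdot\|$, and let $\lambda(f,s)=\max_{|x-y|\le s}|f(x)-f(y)|$. Given $f,w\in\mathscr C$ with $w>0$ and a set $G\subset X$, the isotone optimization problem on $G$ is to

$$\text{minimize}\quad \sup_{x\in G}w(x)\,|f(x)-h(x)|\quad\text{over isotone } h\colon G\to R. \tag{1.1}$$

This problem usually has many solutions. For finite $G$, Ubhaya [9, Theorem 1] proved that the isotone minimizer of

$$\sum_{x\in G}w(x)^p\,|f(x)-h(x)|^p \tag{1.2}$$

converges as $p\to\infty$ to one of them. We denote the limit by $S_Gf$ and, following Stout [8], call it the *strict solution*.

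Define the *mesh* $\delta(G)$ of a finite set $G\subset X$ as the least $\delta$ such that for every $x\in X$ there are $y,z\in G$ with

$$x-\delta e\le y\le x\le z\le x+\delta e. \tag{1.3}$$

When $d=1$ and $0,1\in G$, this is the largest gap of $G$. For that case Ubhaya [9, Theorem 4] showed that the least and greatest solutions of (1.1) on $G$ approximate those on $X$ with an error of order $\lambda(f,\delta)+\lambda(w,\delta)$. We determine how far this estimate extends to the strict solution.

In Section 2 we show that $S_Gf$ converges, as $\delta(G)\to0$, to a continuous solution $Sf$ of the problem on $X$. We also estimate the error

$$\varepsilon(f,G)=\max_{x\in G}|S_Gf(x)-Sf(x)|. \tag{1.4}$$

On product grids Ubhaya's rate persists in every dimension. In Section 3 we construct examples showing that on general sets it fails for every $d\ge2$. For instance, let $d=3$, $w=1$ and

$$f(x)=x_1+(1+x_2)(1-2x_3). \tag{1.5}$$

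On the cubic lattice of spacing $1/N$, where $N$ is twice a square, the error is zero. After a suitable shear of the lattice, however small, it is at least $(2N)^{-1/2}-1/N$. In Section 4 we prove that in the plane, by contrast, smoothness of the data improves the rate, and polynomial data give the rate $O(\delta)$.

In Section 5 we show that the examples and the estimates match. For $w=1$, the worst error over all sets of mesh at most $\delta$ has the following exact orders.

| Class of $f$ | $d=2$ | $d\ge3$ |
|---|---|---|
| Lipschitz with constant 1 | $\delta^{2/3}$ | $\delta^{1/2}$ |
| $\lambda(f,s)\le s^\alpha$, $0<\alpha\le1$ | $\delta^{\alpha(1+\alpha)/(1+2\alpha)}$ | $\delta^{\alpha/(1+\alpha)}$ |
| $C^r$, derivatives of orders $1,\dots,r$ bounded by 1 | $\delta^{(r+1)/(r+2)}$ | $\delta^{1/2}$ |

We obtain the exact order for every concave modulus of continuity as well.

The strict solution on a fixed finite ordered set has been studied by Stout [8], who characterized it by lexicographic minimization of the errors. Kyng, Rao and Sachdeva [5] reduced its computation to a Lipschitz extension problem on a directed graph. Darst and Sahab [3] proved that the best nondecreasing $L_p$ approximations of a continuous function on an interval converge as $p\to\infty$; see also Huotari and Legg [4] for several variables. Schmid [7] gave uniform error bounds for isotone least squares approximation on rectangular grids. Our estimate for product grids is in the spirit of these results.

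Our contribution concerns general finite sets, for which we know of no earlier convergence theorem or lower bound for the strict solution when $d\ge2$. The nearest results of this kind are the rates of Bungert, Calder and Roith [2] for Lipschitz extensions on undirected geometric graphs, which do not cover (1.1). The extremal arguments in Section 2 and Lemma 3 are analogous to the comparison arguments of that theory; see Armstrong and Smart [1].

## 2. Convergence of the Strict Solutions on Finite Subsets of the Cube

Let $m_w$ and $M_w$ be the minimum and maximum of $w$, and put

$$\Lambda(s)=M_w\lambda(f,s)+\lambda(f,1)\,\lambda(w,s).$$

Then $\Lambda(ks)\le k\Lambda(s)$ for positive integers $k$, and $\Lambda(s)=\lambda(f,s)$ when $w=1$. A *product grid* is a Cartesian product of $d$ finite subsets of $[0,1]$, each containing 0 and 1.

**Theorem 1.** *Let $f,w\in\mathscr C$, $w>0$. There is a unique continuous solution $Sf$ of* (1.1) *on $X$ for which the following hold whenever $G$ is finite and $\delta(G)\le\delta$.*

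(A) *For every positive integer $K$,*

$$m_w\,\varepsilon(f,G)\le 3\Lambda(K\delta)+M_w\lambda(f,1)/K. \tag{2.1}$$

*In particular $\varepsilon(f,G)\to0$ as $\delta(G)\to0$.*

(B) *If $G$ is a product grid, then*

$$m_w\,\varepsilon(f,G)\le\Lambda(\delta)/2. \tag{2.2}$$

*Remarks.* (i) When $w=1$, the norm reducing solution of [9, Theorem 2] is

$$f^0(x)=\tfrac12\Big(\max_{y\le x}f(y)+\min_{z\ge x}f(z)\Big).$$

By (1.3), restricting $y$ and $z$ to $G$ changes this value by at most $\lambda(f,\delta)/2$, in any dimension. The slower rates found below are therefore a feature of the strict solution, and are not forced by the sets $G$.

(ii) When $w=1$, the function $Sf$ is the limit in $L_\infty(X)$ of the best isotone $L_p(X)$ approximations $g_p$ of $f$. This will not be needed later, but it follows by the usual step function argument.

Divide $X$ into $(N+1)^d$ equal cubes. Each contains one point of $G=\{0,1/N,\dots,1\}^d$. Let $f_N$ be constant on each cube and equal to $f$ on $G$. Averaging over the cubes preserves isotonicity and does not increase the distance to $f_N$. Hence the best approximation of $f_N$ is the step function given by the minimizer of (1.2). Best isotone $L_p$ approximation preserves order and commutes with the addition of constants [6], so it does not increase $L_\infty$ distances. It follows that

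$$\limsup_{p\to\infty}\|g_p-Sf\|_{L_\infty}\le\lambda(f,1/N)+\varepsilon(f,G)+\lambda(Sf,1/N),$$

and the right side tends to 0 as $N\to\infty$.

*Proof of Theorem* 1. We need two lemmas. The first is a local form of the lexicographic optimality in [8]. Throughout the paper, "by symmetry" refers to reversing the order and changing the sign of $f$.

**Lemma 1.** *Let $G$ be finite, $u=S_Gf$ and $\zeta=w(f-u)$. For each $x\in G$ there are $y,z\in G$ such that*

$$y\le x\le z,\qquad u(y)=u(x)=u(z),\qquad \zeta(x)+\zeta(y)\ge0\ge\zeta(x)+\zeta(z).$$

*In particular $\min f\le u\le\max f$.*

*Proof.* By symmetry it suffices to find $y$. If $\zeta(x)\ge0$, take $y=x$. Suppose $\zeta(x)<0$. Let $u_p$ be the isotone minimizer of (1.2), and put

$$\zeta_p=w(f-u_p),\qquad D_p=\{y\in G: y\le x,\ u_p(y)=u_p(x)\}.$$

Lowering $u_p$ on $D_p$ by a sufficiently small constant preserves isotonicity. Therefore

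$$\sum_{y\in D_p}w(y)\,|\zeta_p(y)|^{p-1}\operatorname{sgn}\zeta_p(y)\ge0 .$$

For large $p$ the term $y=x$ is negative. Hence, if $n$ is the number of points of $G$, some $y_p\in D_p$ satisfies

$$\zeta_p(y_p)\ge\big(m_w/(nM_w)\big)^{1/(p-1)}\,|\zeta_p(x)| .$$

Letting $p\to\infty$ along a sequence on which $y_p$ is constant gives the required $y$. Finally, one of $\zeta(x),\zeta(y)$ is nonnegative, so $u(x)\le\max f$. The lower bound follows by symmetry. ∎

Now fix $\tau\in[\min f,\max f]$ and $\Delta>0$, and put $F=w(f-\tau)$. Extend $F$ to $R^d$ by $F(x)=F(\pi x)$, where $\pi$ truncates each coordinate to $[0,1]$. Then

$$|F(x)|\le M_w\lambda(f,1),\qquad |F(x)-F(y)|\le\Lambda(|x-y|),\qquad x,y\in R^d. \tag{2.3}$$

Since $F=\zeta+w(u-\tau)$ on $G$, the points of Lemma 1 satisfy

$$\begin{aligned}F(x)+F(y)&\ge m_w\Delta&&\text{if } u(x)\ge\tau+\Delta/2,\\ F(x)+F(z)&\le -m_w\Delta&&\text{if } u(x)\le\tau-\Delta/2.\end{aligned} \tag{2.4}$$

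Given finite sets $G,H$ of mesh at most $\delta$, define

$$\begin{aligned}A&=\{x\in R^d: x\ge y\text{ for some }y\in G\text{ with }S_Gf(y)\ge\tau+\Delta/2\},\\ B&=\{x\in R^d: x\le z\text{ for some }z\in H\text{ with }S_Hf(z)\le\tau-\Delta/2\}.\end{aligned} \tag{2.5}$$

Thus $A$ is a closed upper set contained in $[0,\infty)^d$, and $B$ is a closed lower set contained in $(-\infty,1]^d$.

**Lemma 2.** (i) *For each $x\in A$ there is $y\in A$ with $y\le x+\delta e$ and*

$$F(x)+F(y)\ge m_w\Delta-\Lambda(\delta).$$

(ii) *For each $x\in B$ there is $z\in B$ with $z\ge x-\delta e$ and*

$$F(x)+F(z)\le-m_w\Delta+\Lambda(\delta).$$

*Proof.* If $x\in A$, then $\pi x\in A$ and $\pi x\le x$. By (1.3) choose $x'\in G$ with $\pi x\le x'\le\pi x+\delta e$. Then $S_Gf(x')\ge\tau+\Delta/2$ and $|F(x')-F(x)|\le\Lambda(\delta)$. Lemma 1 and (2.4), applied at $x'$, give (i). Part (ii) follows by symmetry. ∎

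We return to the theorem. Let $G,H$ have mesh at most $\delta$ and let $j\in\{0,1\}$. We claim that if $x\in G$, $x'\in H$ and $|x-x'|\le j\delta$, then

$$m_w\,|S_Gf(x)-S_Hf(x')|\le3\Lambda((K+j)\delta)+M_w\lambda(f,1)/K. \tag{2.6}$$

We may suppose that $\Delta=S_Gf(x)-S_Hf(x')>0$. Take for $\tau$ the mean of these two values, and put

$$W_k=\{q\in R^d: q+k\delta e\in A,\ q-k\delta e\in B\},\qquad k=0,1,\dots.$$

Then $x\in W_j$. Suppose $q\in W_k$ and $F(q)\le0$. Apply Lemma 2(i) at $q+k\delta e$ to obtain $y$, and set $q'=y-(k+1)\delta e$. Since $y\in A$ and $q'\le q$, we have $q'\in W_{k+1}$. By (2.3),

$$|F(q')|\ge|F(q)|+m_w\Delta-3\Lambda((k+1)\delta).$$

If $F(q)>0$, Lemma 2(ii) likewise gives a point $q'\in W_{k+1}$ satisfying this inequality. Taking $K$ such steps from $x$ and using the bound on $|F|$ in (2.3), we obtain (2.6).

Let $x\in X$, and let $H_n$ be finite sets containing $x$ with $\delta(H_n)\to0$. By (2.6) with $j=0$, the numbers $S_{H_n}f(x)$ form a Cauchy sequence whose limit does not depend on the choice of the $H_n$. Call the limit $Sf(x)$. Passing to the limit in (2.6) with $j=0$ gives (2.1), which in turn determines $Sf$ uniquely.

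By using sets $H_n$ that contain two given points, we see that $Sf$ is isotone and, from (2.6) with $j=1$, that it is continuous. If $h$ is isotone on $X$, its restriction to $H_n$ competes in (1.1), so

$$w(x)\,|f(x)-S_{H_n}f(x)|\le\sup_Xw|f-h|.$$

Hence $Sf$ solves (1.1) on $X$. This establishes (A).

For (B), let $G$ be a product grid and let $H\supset G$ be finite. Let $\rho x$ be the least point of $G$ above $x$. The map $\rho$ is isotone, fixes $G$, and moves no point by more than $\delta$. Suppose $\Delta=S_Hf(x^0)-S_Gf(x^0)>0$ at some $x^0\in G$, and let $\tau$ be the mean of the two values. Choose $x$ minimizing $F$ on the nonempty set

$$D=\{x\in H: S_Hf(x)\ge\tau+\Delta/2,\ S_Gf(\rho x)\le\tau-\Delta/2\}.$$

Lemma 1 on $H$ and (2.4) give $y\in D$ with $F(x)+F(y)\ge m_w\Delta$. Lemma 1 on $G$, applied at $\rho y$, then gives $z\in D\cap G$ with $F(\rho y)+F(z)\le-m_w\Delta$. Consequently

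$$F(x)\le F(z)\le F(x)-2m_w\Delta+\Lambda(\delta).$$

This and symmetry give $m_w|S_Hf-S_Gf|\le\Lambda(\delta)/2$ on $G$. Letting $\delta(H)\to0$ yields (2.2). ∎

## 3. Lower Bounds on Sheared Lattices

In this section $w=1$ and $d\ge2$. We write points of $X$ as $(x,y)$, with $x\in[0,1]$ and $y\in[0,1]^{d-1}$. Let $K<N$ be positive integers and let $Z=\{0,1/N,\dots,1\}^{d-1}$. For $\psi\colon Z\to[-K,1]$ and $0\le\sigma<2/(KN)$, define

$$G_\sigma=\big\{\big(x+\sigma x(1-x)\psi(y),\,y\big): x\in\{0,1/N,\dots,1\},\ y\in Z\big\}. \tag{3.1}$$

The set $G_0$ is the cubic lattice. Each of its points is moved by at most $\sigma K/4<1/(2N)$, and the faces $x=0$ and $x=1$ stay fixed. Hence $G_\sigma\subset X$ and $\delta(G_\sigma)<2/N$.

We use two choices of $\psi$, each accompanied by a function $\varphi$ on $[0,1]^{d-1}$.

*Construction* I ($d\ge3$). Let $K$ divide $N$, and put

$$\varphi(y)=(1+y_1)(1-2y_2),\qquad\psi(y)=1-y_2-K(1-y_1).$$

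*Construction* II ($d=2$). Let $2K+1$ divide $N$, and put

$$s_j=\frac{2j}{2K+1},\qquad t_j=\frac{2j+1}{2K+1},\qquad j=0,\dots,K.$$

Let $\varphi$ be any continuous function that is monotone between consecutive points of $s_0<t_0<\dots<s_K<t_K$ and satisfies

$$\varphi(s_j)=1+j/K,\qquad\varphi(t_j)=-(1+j/K).$$

Let $I_0=[0,t_0)$ and $I_j=(t_{j-1},t_j)$ for $j\ge1$. Put $\psi=j+1-K$ on $I_j$, and $\psi(t_j)=j-K$.

**Theorem 2.** *Let $w=1$, and let $\varphi,\psi$ be given by Construction* I *or* II. *Let $\kappa>0$, and let $h$ be a continuous nondecreasing function on $[0,1]$ with*

$$\lambda(h,K/N)\le\kappa/(2K). \tag{3.2}$$

*Put $f(x,y)=h(x)+\kappa\varphi(y)$. Then*

(A) *$Sf(x,y)=h(x)$ and $\varepsilon(f,G_0)=0$;*

(B) *for every $\sigma$ with $0<\sigma<2/(KN)$,*

$$\varepsilon(f,G_\sigma)\ge h(K/N)-h(0)-2\lambda(h,\sigma K/4). \tag{3.3}$$

*Remarks.* (i) In Construction I take $h(x)=x$, $\kappa=1$ and $N=2K^2$. Then (3.2) holds, $f$ is the polynomial (1.5) for every $K$, and (3.3) gives

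$$\varepsilon(f,G_\sigma)\ge(2N)^{-1/2}-1/N .$$

Thus one quadratic polynomial shows that the order $\delta^{1/2}$, which (2.1) gives for Lipschitz data, cannot be improved when $d\ge3$.

(ii) The shear destroys only comparisons between points in the same layer $x=i/N$. This permits a level surface of the solution to slip by one layer. The functions $\varphi$ and $\psi$ are arranged so that $K$ successive slips occur in the same direction.

*Proof of Theorem* 2. We begin with a comparison principle and with the properties common to the two constructions.

**Lemma 3.** *Let $w=1$, let $f$ be arbitrary, let $v$ be isotone on a finite set $G$, and let $\eta\ge0$.*

(i) *Suppose that for each $P\in G$ there is $Q\in G$ with*

$$Q\ge P,\qquad v(Q)=v(P),\qquad f(P)+f(Q)\le2v(P)+2\eta. \tag{3.4}$$

*Then $S_Gf\le v+\eta$.*

(ii) *Suppose that for each $P\in G$ there is $Q\le P$ in $G$ with $v(Q)=v(P)$ and $f(P)+f(Q)\ge2v(P)-2\eta$. Then $S_Gf\ge v-\eta$.*

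*Proof.* Let $u=S_Gf$, let $\mu=\max(u-v)$, and let $D$ be the set where this maximum is attained. Choose $P_0$ minimizing $f$ on $D$. Lemma 1 gives $P\le P_0$ with $u(P)=u(P_0)$ and $f(P_0)+f(P)\ge2u(P)$. Since $v(P)\le v(P_0)$, we have $P\in D$. Take $Q$ as in (3.4). Since $u(Q)\ge u(P)$, also $Q\in D$. Hence

$$0\le f(Q)-f(P_0)\le2v(P)+2\eta-2u(P)=2\eta-2\mu .$$

This proves (i), and (ii) follows by symmetry. ∎

**Lemma 4.** *In both constructions $\psi$ maps $Z$ into $[-K,1]$ and takes the value $-K$. Moreover:*

(a) *$\psi(y')\ge\psi(y)-1$ whenever $y\le y'$.*

(b) *$\psi(e)=0$, and $\varphi(y)+\varphi(e)\le0$ for all $y\in[0,1]^{d-1}$.*

(c) *If $y\in Z$ and $\psi(y)\le0$, there is $y'\in Z$ with*

$$y'\ge y,\qquad\psi(y')=\lceil\psi(y)\rceil,\qquad\varphi(y)+\varphi(y')\le-1/K.$$

(d) *If $Z'\supset Z$ is a product grid and $y\in Z'$, there is $y''\in Z'$ with $y''\le y$ and $\varphi(y)+\varphi(y'')\ge0$.*

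*Proof.* The assertions on the range of $\psi$ are immediate. So is (b), because $|\varphi|\le2$ and $\varphi(e)=-2$.

In Construction I, (a) holds because $y_1'\ge y_1$ and $y_2'\le y_2+1$. For (d), replace $y_2$ by 0. For (c), put $y_1'=1+\lceil\psi(y)\rceil/K$ and $y_2'=1$, and keep the other coordinates. Then $y'\in Z$, since $K$ divides $N$. Also $\psi(y')=\lceil\psi(y)\rceil$ and $y_1'-y_1\ge(1-y_2)/K\ge0$. Therefore

$$\varphi(y)+\varphi(y')=-(y_1'-y_1)-2y_2(1+y_1)\le-\frac{1-y_2}{K}-2y_2\le-\frac1K .$$

In Construction II all $s_j$ and $t_j$ belong to $Z$. If $y\in I_j\cup\{t_j\}$ and $y'\ge y$, then $\psi(y)\le j+1-K$ and $\psi(y')\ge j-K$. This gives (a). For (d), take $y''=y$ if $\varphi(y)\ge0$, and otherwise take the largest $s_j\le y$. For (c), take $y'=y$ if $y=t_j$. If $y\in I_j$ and $\psi(y)\le0$, then $j<K$ and $\varphi(y)\le1+j/K$, so $y'=t_{j+1}$ has the required properties. ∎

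(A) Let $H\supset G_0$ be a product grid and put $v(x,y)=h(x)$. By (b) and (d), both hypotheses of Lemma 3 hold on $H$ with $\eta=0$: at $P=(x,y)$ use $Q=(x,e)$ and $Q=(x,y'')$, respectively. Thus $S_Hf=v$. We may take $H=G_0$, or we may let $H$ contain any given point and have arbitrarily small mesh. This proves (A).

(B) Denote by $P(i,y)$ the point of $G_\sigma$ obtained from $(i/N,y)$. Since $0<\sigma<2/(KN)$, we have $P(i,y)\le P(i',y')$ exactly when $y\le y'$ and one of the following holds:

- $i<i'$;
- $i=i'\in\{0,N\}$;
- $0<i=i'<N$ and $\psi(y)\le\psi(y')$.

Define

$$n(i,y)=\begin{cases}i,& i\in\{0,N\},\\ \max\{0,\ i+\lceil\psi(y)\rceil\},&0<i<N,\end{cases}\qquad v(P(i,y))=h\big(n(i,y)/N\big).$$

Note that $0\le n(i,y)\le N$.

The function $v$ is isotone. Indeed, suppose $P(i,y)\le P(i',y')$. If $i=0$ or $i'=N$, the inequality $n(i,y)\le n(i',y')$ is trivial. If $0<i<i'<N$, it follows from (a). If $0<i=i'<N$, it follows from $\psi(y)\le\psi(y')$.

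Put $\eta=\lambda(h,\sigma K/4)$, so that

$$f(P(i,y))\le h(i/N)+\kappa\varphi(y)+\eta.$$

We verify (3.4) at $P=P(i,y)$ in three cases.

*Case* 1: $i\in\{0,N\}$. Take $Q=P(i,e)$ and use (b).

*Case* 2: $0<i<N$ and $\psi(y)>0$. Take $Q=P(i+1,e)$. Then $Q\ge P$ and $n(i,y)=i+1=n(i+1,e)$. By (b),

$$f(P)+f(Q)\le h(i/N)+h((i+1)/N)+2\eta\le2v(P)+2\eta .$$

*Case* 3: $0<i<N$ and $\psi(y)\le0$. Take $Q=P(i,y')$ with $y'$ as in (c). Then $Q\ge P$ and $n(i,y')=n(i,y)$. Since $0\le i-n(i,y)\le K$, we obtain from (c) and (3.2) that

$$f(P)+f(Q)\le2h(i/N)-\kappa/K+2\eta\le2v(P)+2\eta .$$

Lemma 3 now gives $S_{G_\sigma}f\le v+\eta$. Choose $y^0\in Z$ with $\psi(y^0)=-K$, and let $P=P(K,y^0)$. Then $n(K,y^0)=0$, so $S_{G_\sigma}f(P)\le h(0)+\eta$. On the other hand, (A) gives $Sf(P)\ge h(K/N)-\eta$. This proves (3.3). ∎

## 4. The Rate of Convergence in the Plane

Construction II uses a function that oscillates about $K$ times along a vertical line. We now show that in the plane a large error is impossible without such oscillation.

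Let $d=2$. For $F\in\mathscr C$, consider the restrictions of $F$ to the segments $\{\xi\}\times[0,1]$ and $[0,1]\times\{\xi\}$, $0\le\xi\le1$. Let $E_K(F)$ be the supremum of their uniform distances from the polynomials of degree less than $K$ in one variable.

**Theorem 3.** *Let $d=2$ and $f,w\in\mathscr C$, $w>0$. If $G$ is finite and $\delta(G)\le\delta$, then for every positive integer $K$,*

$$m_w\,\varepsilon(f,G)\le10\Lambda(K\delta)+\frac{E_K(wf)+\|f\|\,E_K(w)}{K}. \tag{4.1}$$

*Remarks.* (i) For $w=1$ the estimate reads

$$\varepsilon(f,G)\le10\lambda(f,K\delta)+E_K(f)/K. \tag{4.2}$$

(ii) If $f$ and $w$ are polynomials, the last term of (4.1) vanishes for some fixed $K$, and $\varepsilon(f,G)=O(\delta)$. Hence an example like (1.5) requires three variables.

*Proof of Theorem* 3. It suffices to prove the same bound for $m_w|S_Gf-S_Hf|$ at a common point of any two finite sets $G,H$ of mesh at most $\delta$. Suppose that $\Delta=S_Gf-S_Hf>0$ at such a point, and let $\tau$ be the mean of the two values. Define $F$, $A$, $B$ as in Section 2, and put

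$$n=3K,\qquad\gamma=m_w\Delta-3\Lambda(n\delta).$$

If $\gamma\le\Lambda(\delta)$, then $m_w\Delta\le10\Lambda(K\delta)$, as required. We therefore assume $\gamma>\Lambda(\delta)$ and prove that

$$E_K(F)\ge K\gamma. \tag{4.3}$$

This is enough, because $E_K(F)\le E_K(wf)+\|f\|E_K(w)$.

We first select the segment on which $F$ will oscillate. The set $A\cap B$ is a nonempty compact subset of $X$. Let $R_0=\max_{A\cap B}|F|$, attained at $x^0$.

If $F(x^0)\le0$, Lemma 2(i) gives $y\in A$ with $y\le x^0+\delta e$ and $F(y)-F(x^0)\ge\gamma>\Lambda(\delta)$. Then $|y-x^0|>\delta$, so $y_i<x_i^0-\delta$ for some $i$. If $F(x^0)>0$, Lemma 2(ii) similarly gives $z\in B$ with $z\ge x^0-\delta e$ and $z_i>x^0_i+\delta$ for some $i$. Interchanging the coordinates if necessary, we assume $i=2$.

Put $\xi=x_1^0$ and $\Phi(t)=F(\xi,t)$. For $1\le k\le n$ define

$$a_k=\min\{t:(\xi+k\delta,t)\in A\},\qquad b_k=\max\{t:(\xi-k\delta,t)\in B\}.$$

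The intervals $T_k=[a_k,b_k]$ lie in $[0,1]$, contain $x_2^0$, and increase with $k$. The point $y$ or $z$ just found shows that

$$b_1-a_1>\delta. \tag{4.4}$$

**Lemma 5.** *Let $1\le k<n$.*

(i) *If $t\in[a_n,b_k]$ and $\Phi(t)\ge R_0$, there is $t'\in(t,b_{k+1}]$ with $\Phi(t')\le-\Phi(t)-\gamma$.*

(ii) *If $t\in[a_k,b_n]$ and $\Phi(t)\le-R_0$, there is $t'\in[a_{k+1},t)$ with $\Phi(t')\ge-\Phi(t)+\gamma$.*

*Proof.* By symmetry we need only prove (i). Put $\tilde t=\max\{t,a_n+\delta\}$. Then $0\le\tilde t-t\le\delta$, and $\tilde t\le b_k$ by (4.4). Thus the point $(\xi-k\delta,\tilde t)$ belongs to $B$ and is within $n\delta$ of $(\xi,t)$. Lemma 2(ii) at this point gives $z\in B$ with

$$z_1\ge\xi-(k+1)\delta,\qquad z_2\ge\tilde t-\delta\ge a_n,$$

and

$$F(z)\le-\Phi(t)-m_w\Delta+2\Lambda(n\delta)=-\Phi(t)-\gamma-\Lambda(n\delta). \tag{4.5}$$

In particular $|F(z)|>R_0$. Since $z\in B$, the definition of $R_0$ shows that $z\notin A$. But $(\xi+n\delta,a_n)\in A$ and $z_2\ge a_n$, so $z_1<\xi+n\delta$. Therefore $|z_1-\xi|\le n\delta$.

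Put $t'=z_2$. By (4.5) and (2.3), $\Phi(t')\le-\Phi(t)-\gamma$. Since $(\xi-(k+1)\delta,t')\le z$ and $z\in B$, we have $t'\le b_{k+1}$. Finally, $\Phi(t)-\Phi(t')\ge\gamma>\Lambda(\delta)$ gives $|t'-t|>\delta$. As $t'\ge t-\delta$, it follows that $t'>t$. ∎

For $1\le k\le n$ let $R_k=\max_{T_k}|\Phi|$. Then $R_k\ge R_0$, because $x_2^0\in T_k$. Applying Lemma 5 at a point where this maximum is attained, we get

$$R_{k+1}\ge R_k+\gamma,\qquad1\le k<n. \tag{4.6}$$

We claim that for $1\le k\le n-2$ there is an interval $[s,t]\subset T_{k+2}\setminus T_k$ with

$$\Phi(s)\ge R_{k+1},\qquad\Phi(t)\le-R_{k+1}. \tag{4.7}$$

Apply Lemma 5, with index $k+1$, at a point of $T_{k+1}$ where $|\Phi|=R_{k+1}$. This gives $s<t$ in $T_{k+2}$ satisfying (4.7). By (4.6), neither point lies in $T_k$. If they are on the same side of $T_k$, the claim holds.

Otherwise $a_n\le s<a_k$. Apply Lemma 5(i) at $s$, now with index $k$. We obtain $t'\in(s,b_{k+1}]$ with $\Phi(t')<-R_{k+1}$. Thus $t'\notin T_{k+1}$, which forces $t'<a_{k+1}\le a_k$. The interval $[s,t']$ then has the claimed properties.

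Now use the claim for $k=K,K+2,\dots,3K-2$. The resulting $K$ intervals are pairwise disjoint, and $R_{k+1}\ge K\gamma$ for each of them by (4.6). Their endpoints are $2K$ points of $[0,1]$ at which $\Phi$ alternates in sign and $|\Phi|\ge K\gamma$. A polynomial at distance less than $K\gamma$ from $\Phi$ would change sign at least $2K-1\ge K$ times, so its degree could not be less than $K$. This proves (4.3), and with it the theorem. ∎

## 5. Exact Orders of the Discretization Error

Let $w=1$. For a class $\mathscr F\subset\mathscr C$ put

$$\varepsilon_d(\mathscr F,\delta)=\sup\{\varepsilon(f,G): f\in\mathscr F,\ G\subset[0,1]^d\text{ finite},\ \delta(G)\le\delta\}.$$

Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0<\omega(1)$. Denote by $H^\omega$ the class of $f$ with $\lambda(f,s)\le\omega(s)$ for all $s$. For an integer $r\ge1$, denote by $U^r$ the class of $r$ times continuously differentiable $f$ whose partial derivatives of orders $1,\dots,r$ are bounded in absolute value by 1. The sign $\asymp$ means that the ratio of the two sides lies between two positive constants.

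**Theorem 4.** *Let $w=1$ and $0<\delta\le1$.*

(A) *With absolute constants, and with $K$ ranging over the positive integers,*

$$\varepsilon_d(H^\omega,\delta)\asymp\begin{cases}\omega(\delta),&d=1,\\[2pt] \inf_K\{\omega(K\delta)+\omega(1/K)/K\},&d=2,\\[2pt] \inf_K\{\omega(K\delta)+\omega(1)/K\},&d\ge3.\end{cases} \tag{5.1}$$

(B) *With constants depending only on $r$ and $d$,*

$$\varepsilon_d(U^r,\delta)\asymp\begin{cases}\delta^{(r+1)/(r+2)},&d=2,\\ \delta^{1/2},&d\ge3.\end{cases} \tag{5.2}$$

*Remarks.* (i) For $\omega(s)=s^\alpha$, the two terms in (5.1) balance when $K$ is of order $\delta^{-\alpha/(1+2\alpha)}$ for $d=2$, and of order $\delta^{-\alpha/(1+\alpha)}$ for $d\ge3$. This gives the first two rows of the table in Section 1.

(ii) These are worst case statements, and the functions used in the proof may depend on $\delta$. For $d\ge2$, all the lower bounds are obtained on arbitrarily small perturbations of cubic lattices.

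*Proof of Theorem* 4. We first derive the upper bounds. By Jackson's theorems, for all $K\ge1$,

$$E_K(f)\le C\omega(1/K)\quad(f\in H^\omega),\qquad E_K(f)\le C_rK^{-r}\quad(f\in U^r).$$

The upper bounds in (5.1) therefore follow from (2.2), (4.2) and (2.1), respectively. If $f\in U^r$, then $\lambda(f,s)\le ds$. Put $q=r$ for $d=2$ and $q=0$ for $d\ge3$. The upper bounds in (5.2) follow from (4.2) and (2.1) with

$$K=\lfloor\delta^{-1/(q+2)}\rfloor. \tag{5.3}$$

For the lower bounds with $d\ge2$ we use Theorem 2. Given $K\le1/\delta$, let $N$ be the least integer $N\ge2/\delta$ that is divisible by $2K+1$ (if $d=2$) or by $K$ (if $d\ge3$). Then

$$K<N,\qquad2/\delta\le N\le5/\delta,\qquad\delta(G_\sigma)\le\delta .$$

If $f=h+\kappa\varphi$ belongs to $\mathscr F$ and (3.2) holds, then letting $\sigma\to0$ in (3.3) gives

$$\varepsilon_d(\mathscr F,\delta)\ge h(K\delta/5)-h(0). \tag{5.4}$$

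In Construction II we choose $\varphi$ as follows. Fix a nondecreasing $C^\infty$ function on $[0,1]$ that equals 0 near 0 and 1 near 1. Join consecutive prescribed values of $\varphi$ by affine rescalings of this function. Then

$$|\varphi|\le2,\qquad|\varphi^{(j)}|\le C_jK^j,\qquad j=1,2,\dots, \tag{5.5}$$

where $C_j$ depends only on $j$.

(A) Let $\nu(K)=\omega(1/K)/K$ for $d=2$ and $\nu(K)=\omega(1)/K$ for $d\ge3$. Choose the largest $K$ with

$$\omega(K\delta)\le\nu(K).$$

It exists because $K=1$ qualifies and $\nu(K)\to0$. It satisfies $K\le1/\delta$, for otherwise $K\ge2$ and $\omega(K\delta)\ge\omega(1)>\nu(K)$. By maximality of $K$, the infimum in (5.1) is at most

$$\omega((K+1)\delta)+\nu(K+1)\le2\omega((K+1)\delta)\le4\omega(K\delta). \tag{5.6}$$

For $d=2$, (5.5) and the concavity of $\omega$ give

$$\lambda(\varphi,s)\le C\min\{1,Ks\}\le C\omega(s)/\omega(1/K).$$

For $d\ge3$ we have

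$$\lambda(\varphi,s)\le5\min\{1,s\}\le5\omega(s)/\omega(1).$$

Hence there is an absolute constant $c\in(0,1]$ such that, with

$$\kappa=cK\nu(K),\qquad h(x)=\tfrac12c\,\omega(x),$$

the function $f=h+\kappa\varphi$ belongs to $H^\omega$. Moreover

$$\lambda(h,K/N)\le\tfrac12c\,\omega(K\delta)\le\tfrac12c\,\nu(K)=\kappa/(2K),$$

which is (3.2). By (5.4), $\varepsilon_d(H^\omega,\delta)\ge c\,\omega(K\delta)/10$. Together with (5.6), this is the required lower bound for $d\ge2$.

For $d=1$ take $N=\lceil1/\delta\rceil$, $G=\{0,1/N,\dots,1\}$ and $f(x)=\omega(\operatorname{dist}(x,G))$. Then $f\in H^\omega$ and $S_Gf=0$. A constant approximates $f$ on $X$ within $\omega(1/(2N))/2$, and therefore so does $Sf$. It follows that

$$Sf(1)\ge Sf(1/(2N))\ge\omega(1/(2N))/2\ge\omega(\delta)/8 .$$

(B) With $K$ as in (5.3), take $\kappa=cK^{-q}$ and $h(x)=cx/2$. If $c>0$ is small enough in terms of $r$, then $f=h+\kappa\varphi$ belongs to $U^r$. For $d=2$ this follows from (5.5), and for $d\ge3$ from the formula for $\varphi$. Since $K\delta\le K^{-q-1}$, we have

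$$\lambda(h,K/N)\le cK\delta/2\le\kappa/(2K),$$

so (3.2) holds. Now (5.4) gives

$$\varepsilon_d(U^r,\delta)\ge cK\delta/10\ge(c/20)\,\delta^{(q+1)/(q+2)},$$

which is the lower bound in (5.2). ∎
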